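# Undecidability and convergence in mean for Markov logic networks with one unary relation symbol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quantifier-free Markov logic network (MLN) whose only relation symbol $R$ is unary. Koponen showed that, as the domain size $n$ grows, the proportion of elements satisfying $R$ concentrates near a finite set of numbers which can be read off from the MLN. We study how far this description can be improved.

We prove that convergence is undecidable for these MLNs. For every recursively enumerable set $E$ there are two quantifier-free soft constraints such that, with weights $1$ and $a\in\mathbb N$, a first-order 0-1 law holds if $a\notin E$, while the probability of $R(1)$ has lower limit $0$ and upper limit $1$ if $a\in E$.

Nevertheless, for every quantifier-free MLN over $\{R\}$, the probability of any first-order statement converges when it is averaged over the domain sizes $1,\dots,N$. For rational weights the limit can be computed to any accuracy.

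With two unary symbols the averages need not converge, and it is undecidable whether they do.

## 1. Introduction

### 1.1. Soft constraints and possible worlds

Suppose that each member of a population may or may not have a property $R$, which we call being *coloured*. A possible world records which members are coloured. A Markov logic network (MLN) [15] makes some worlds more likely than others by means of a finite list of weighted first-order formulas, called soft constraints. For example, the soft constraint $R(x)\leftrightarrow R(y)$ with a positive weight favours worlds in which many pairs agree. The list does not refer to a particular population. One MLN $\mathbb M$ therefore gives a distribution $\mathbb P_n^{\mathbb M}$ for every population size $n$.

### 1.2. Knowledge transfer between domain sizes

Weights are often learned on one domain and used on another. This is easiest to justify when the probabilities of interest converge as $n\to\infty$. We would then like to recognize convergence from the MLN and to compute the limits.

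The first case to examine is that of quantifier-free MLNs over $\{R\}$ with $R$ unary. Koponen [10, Theorem 3.11] proved that for such an MLN there are $\alpha_1,\dots,\alpha_t\in[0,1]$ such that, for every $\varepsilon>0$, with probability tending to 1 the proportion of coloured elements is within $\varepsilon$ of some $\alpha_i$. These numbers are obtained directly from the weights or by maximizing a polynomial. The theorem is interpreted there as showing that these MLNs stabilize in a way that is cheap to predict.

The theorem leaves three questions open. Which $\alpha_i$ are really needed? Do the probabilities converge? If so, can the limits be computed?

### 1.3. Contributions

No algorithm answers the first two questions. Theorem 3.1 turns a Diophantine equation with a parameter into two quantifier-free soft constraints over $\{R\}$, with the ratio of the weights as the parameter. The proportion of coloured elements concentrates near $\{0,1\}$, and the value 1 is needed exactly when the equation has infinitely many solutions. It follows that every recursively enumerable set is the set of integer weights at which some fixed pair of soft constraints fails to converge (Corollary 3.2).

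The third question has a positive answer. By Theorem 4.1, every quantifier-free MLN over $\{R\}$ satisfies a first-order convergence law *in mean*, that is, after averaging over the domain size. For rational weights the limits are computable. Thus one can compute the value that a limit must have, but one cannot decide whether it exists.

The two theorems nearly meet. The undecidable behaviour can occupy $N^{1-\varepsilon}$ consecutive domain sizes starting at $N$, for infinitely many $N$, but it cannot occupy $\varepsilon N$ of them (Remark 4.2). The restriction to one symbol in Theorem 4.1 is also necessary: with two unary symbols, convergence in mean can fail and is undecidable (Corollary 5.2).

### 1.4. Related work and discussion

The dependence of MLNs on the domain size has been studied by Poole et al. [14] and Weitkämper [19], among others. Besides [10], the closest work is that of Tousinejad and Koponen [17], on a family of two-variable MLNs with one unary and one binary symbol. They show that a 0-1 law, a convergence law without a 0-1 law, and nonconvergence all occur, and they give a procedure which tells these cases apart. They leave the difficulty of this classification for other MLNs to future work. Corollary 3.2 shows that it is undecidable even without the binary symbol, if more variables are allowed. The same authors prove a 0-1 law for soft clique constraints in [18].

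Hard constraints behave differently. For the uniform distribution conditioned on a first-order sentence, Grove, Halpern and Koller [6] show that limits are computable over unary languages. Their undecidability results need a symbol of higher arity.

It is known that weighted formulas express polynomials in the numbers of elements of each kind; see Kazemi et al. [9]. Ioannidis and Ramakrishnan [7] used counts of satisfying tuples to encode Hilbert's tenth problem in database theory. With several unary symbols these ideas give undecidability quickly (Proposition 5.3). With one symbol only two integers are available, the domain size and the number of coloured elements.

Our proof borrows two devices from Matiyasevich and Robinson [12]. They store the unknowns of an equation as widely spaced digits, and they merge several tests by multiplying quadratic polynomials that are negative on disjoint intervals. Their representation uses three integer variables. We need one with two variables which is also linear in a real parameter, and we construct it in Appendix B. Adamczewski and Konieczny [1] have earlier encoded Hilbert's tenth problem in functions of one integer variable. They use nested integer parts, which an MLN does not provide.

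### 1.5. Notation and terminology

We mostly follow [10]. All languages $\sigma$ are finite and consist of unary symbols, and formulas may use equality. Let $\mathbf W_n$ be the set of $\sigma$-structures with domain $[n]=\{1,\dots,n\}$. We write $\varphi(\mathcal A)$ for the set of tuples satisfying $\varphi(\bar x)$ in $\mathcal A$.

An MLN $\mathbb M$ is a finite set of pairs $(\varphi_i(\bar x_i),w_i)$ with real weights $w_i\ge0$. It is *quantifier-free* if every $\varphi_i$ is. The distribution $\mathbb P_n^{\mathbb M}$ on $\mathbf W_n$ is proportional to
$$\mu_n^{\mathbb M}(\mathcal A)=2^{\sum_i w_i|\varphi_i(\mathcal A)|}.$$
We say that $\mathbb M$ satisfies a *convergence law* if $\mathbb P_n^{\mathbb M}(\chi)$ converges for every first-order sentence $\chi$, and a *0-1 law* if all these limits are 0 or 1. For a formula $\chi(\bar x)$ and a tuple $\bar a$ of positive integers, let
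$$\overline{\mathbb P}_N^{\mathbb M}(\chi(\bar a))=\frac1N\sum_{n=1}^N\mathbb P_n^{\mathbb M}(\chi(\bar a)),$$
where a term counts as 0 if $[n]$ does not contain $\bar a$.

For real $x$, $\{x\}$ is the fractional part and $\|x\|$ is the distance to the nearest integer. Density means natural density, and r.e. means recursively enumerable.

## 2. Soft constraints versus polynomials

In this section we translate between soft constraints and polynomials. The *type* of an element is the set of symbols that it satisfies. Let $m_1,\dots,m_k$, where $k=2^{|\sigma|}$, be the numbers of elements of each type in $\mathcal A\in\mathbf W_n$. When $\sigma=\{R\}$ we use the equivalent variables $n$ and $m=|R(\mathcal A)|$.

**Lemma 2.1.** *(a) If $\varphi$ is quantifier-free, then $|\varphi(\mathcal A)|$ is a polynomial in $m_1,\dots,m_k$ with integer coefficients, computable from $\varphi$.*

*(b) From $H\in\mathbb Z[m_1,\dots,m_k]$ one can compute a quantifier-free formula $\varphi_H$ and a polynomial $c$ such that, for all $n$ and all $\mathcal A\in\mathbf W_n$,*
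$$|\varphi_H(\mathcal A)|=n(n-1)\big(H(m_1,\dots,m_k)+c(n)\big).$$

**Proof.** (a) Classify the satisfying tuples by their equalities and the types of their entries. The size of each class is a product of falling factorials of the $m_i$.

(b) Let $d\ge\max(1,\deg H)$ and $c(n)=C(1+n)^d=C(1+m_1+\dots+m_k)^d$. For a large integer $C$, the polynomial $H+c$ is a sum $M_1+\dots+M_J$ of monomials with coefficient 1, repetitions allowed. If $M_j=m_{i_1}\cdots m_{i_l}$, let $\theta_j(x_1,\dots,x_d,y_0,\dots,y_J)$ say that

- $y_0=\dots=y_{j-1}\ne y_j=\dots=y_J$,
- $x_1,\dots,x_l$ have types $i_1,\dots,i_l$, and
- $x_{l+1},\dots,x_d$ are equal to $y_0$.

These formulas exclude each other, and $|\theta_j(\mathcal A)|=n(n-1)M_j$. Let $\varphi_H$ be their disjunction. $\square$

The term $c(n)$ does not affect the distribution. The factor $n(n-1)$ makes a difference of 1 in $H$ decisive, as the next lemma shows.

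**Lemma 2.2.** *Let $u>0$, and suppose that $\mathbb P_n^{\mathbb M}(\mathcal A)$ is proportional to $2^{un(n-1)H(\mathcal A)}$ for a real function $H$. For all sufficiently large $n$ the following holds. If $\mathbf Y\subseteq\mathbf W_n$ and some $\mathcal B\in\mathbf W_n$ has $H(\mathcal B)\ge H(\mathcal A)+1$ for all $\mathcal A\in\mathbf Y$, then $\mathbb P_n^{\mathbb M}(\mathbf Y)\le2^{-n}$.*

**Proof.** The probability is at most $|\mathbf W_n|\,2^{-un(n-1)}=2^{|\sigma|n-un(n-1)}$. $\square$

**Example 2.3.** Let $\sigma=\{R\}$, $H=-m(2m-n)^2$ and $\mathbb M=\{(\varphi_H,1)\}$. With probability tending to 1 we have $m=0$ or $m=n/2$. For even $n$ there are $\binom n{n/2}$ worlds of the second kind and only one of the first, all with the same weight. So $\mathbb P_n^{\mathbb M}(R(1))$ tends to $1/2$ along even $n$ and to $0$ along odd $n$. Its average tends to $1/4$.

**Remark 2.4.** In [10, Remark 3.15] it is conjectured that no quantifier-free MLN over $\{R\}$ concentrates on the worlds with exactly three coloured elements. The choice $H=-(m-3)^2$ gives such an MLN. This does not settle the general question about eliminating quantifiers which is asked there.

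## 3. Undecidability of convergence over a language with only one relation symbol

Let $\sigma=\{R\}$. The oscillation in Example 2.3 is periodic and easy to detect. In this section we show that oscillation cannot be detected in general. Let
$$\mathbf X_n=\{\mathcal A\in\mathbf W_n:\ \ln n\le|R(\mathcal A)|\le\sqrt n\},$$
and let $\mathcal F_n$ be the world in which every element is coloured.

**Theorem 3.1.** *From $Q\in\mathbb Z[x_0,\dots,x_k]$ and a rational $0<\varepsilon\le1/2$ one can compute quantifier-free formulas $\varphi,\psi$ over $\{R\}$ with the following property. Let $a\in\mathbb N$, let $u>0$ and $v\ge0$ be reals with $|v/u-a|\le1/4$, and let $\mathbb M=\{(\varphi,u),(\psi,v)\}$.*

*(a) For all sufficiently large $n$, $\mathbb P_n^{\mathbb M}(\mathbf X_n\cup\{\mathcal F_n\})\ge1-2^{-n}$. For all $n$ in a set of density 1, $\mathbb P_n^{\mathbb M}(\mathbf X_n)\ge1-2^{-n}$.*

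*(b) If $Q(a,x_1,\dots,x_k)=0$ has finitely many integer solutions, then $\mathbb P_n^{\mathbb M}(\mathbf X_n)\ge1-2^{-n}$ for all sufficiently large $n$.*

*(c) If it has infinitely many, then there are infinitely many $N$ such that $\mathbb P_n^{\mathbb M}(\mathcal F_n)\ge1-2^{-n}$ whenever $N\le n\le N+N^{1-\varepsilon}$.*

**Corollary 3.2.** *For every r.e. set $E\subseteq\mathbb N$ there are quantifier-free formulas $\varphi,\psi$ over $\{R\}$ such that, for $a\in\mathbb N$ and $\mathbb M_a=\{(\varphi,1),(\psi,a)\}$, the following are equivalent:*

1. *$a\notin E$.*
2. *$\mathbb M_a$ satisfies a 0-1 law.*
3. *$\mathbb M_a$ satisfies a convergence law.*
4. *$\mathbb P_n^{\mathbb M_a}(R(1))$ converges.*
5. *The proportion of coloured elements tends to 0 in probability.*

*If $a\in E$, then $\mathbb P_n^{\mathbb M_a}(R(1))$ has lower limit 0 and upper limit 1. In particular, each of (2)–(5) is undecidable for some fixed pair of soft constraints.*

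**Proof.** By Theorem A.2 there is $Q$ such that $Q(a,\bar x)=0$ has an integer solution exactly when $a\in E$. Add an unused unknown, so that there are either no solutions or infinitely many, and apply Theorem 3.1.

If $a\notin E$, then $\mathbf X_n$ has probability tending to 1. This gives (4) and (5). The numbers of coloured and uncoloured elements both tend to infinity, so Lemma A.1 gives (2) and (3).

If $a\in E$, then the probability of $\mathbf X_n$ tends to 1 along one sequence of domain sizes, and that of $\mathcal F_n$ does so along another. So the probabilities of $R(1)$ and of $\forall xR(x)$ have lower limit 0 and upper limit 1, and (2)–(5) fail. $\square$

Theorem 3.1 rests on the following proposition, which is proved in Appendix B. Given a real polynomial $F(n,m)$, call $n$ *clear* if $F(n,m)\ge1$ for all integers $m$. Call $n$ *blocked* if $F(n,m)\le-1$ for some integer $m\in[\ln n,\sqrt n]$.

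**Proposition 3.3.** *From $Q$ and $\varepsilon$ as in Theorem 3.1 one can compute $U,V\in\mathbb Z[n,m]$ such that the following hold for $F=U+wV$ whenever $a\in\mathbb N$, $w$ is real and $|w-a|\le1/4$.*

*(i) For all sufficiently large $n$, $F(n,m)\ge1$ for all integers $m\notin[\ln n,\sqrt n]$.*

*(ii) The blocked $n$ have density 1.*

*(iii) If $Q(a,\bar x)=0$ has finitely many integer solutions, then all sufficiently large $n$ are blocked.*

*(iv) Otherwise there are infinitely many $N$ such that all integers in $[N,N+N^{1-\varepsilon}]$ are clear.*

**Proof of Theorem 3.1.** Apply Lemma 2.1(b) to $-(n-m)U$ and $-(n-m)V$ to get $\varphi$ and $\psi$, written with different variables. With $w=v/u$, the distribution is proportional to $2^{un(n-1)H}$, where $H=-(n-m)F(n,m)$. Note that $H(\mathcal F_n)=0$.

Let $n$ be large. By (i), $H\le-1$ outside $\mathbf X_n\cup\{\mathcal F_n\}$. If $n$ is blocked, then $H\ge1$ for some world, while $H\le0$ outside $\mathbf X_n$. If $n$ is clear, then $H\le-1$ for every world except $\mathcal F_n$. All claims now follow from Lemma 2.2 and (ii)–(iv). $\square$

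**Example 3.4.** This example shows how a single integer can carry a computation. For $1000007=100^3+7$ the binomial series gives
$$\tfrac32\cdot1000007^{2/3}=15000.0699999\ldots,\qquad\tfrac95\cdot1000007^{5/3}=18000210000.4899996\ldots$$
The fractional parts are close to $7/100$ and $7^2/100$. In Appendix B the domain size encodes a proposed solution of the equation, and fractional parts of this kind check it. If a check fails, then some number $m$ of coloured elements witnesses the failure, and the worlds with $m$ coloured elements outweigh $\mathcal F_n$.

**Remark 3.5.** (Implications for knowledge transfer) For all MLNs in Corollary 3.2, the conclusion of Koponen's theorem holds with the list $0,1$. No algorithm can tell whether 1 may be deleted from the list. The difficulty does not come from finely tuned weights, since Theorem 3.1 allows an error of $1/4$ in their ratio.

It also arises with one soft constraint of any prescribed weight $u>0$. Indeed, for $H=-(n-m)(U+aV)$, the MLN $\{(\varphi_H,u)\}$ determines the same distributions as $\{(\varphi,u),(\psi,ua)\}$.

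**Remark 3.6.** The preprint [13] states that every r.e. relation has a Diophantine representation with exactly one witness for each member. Granting this, Corollary 3.2 extends to every $\Pi^0_2$ set $E$. Write $a\in E$ as "$(a,j)\in E'$ for infinitely many $j$" with $E'$ r.e., treat $j$ as an unknown, and replace each unknown by a sum of four squares. Nothing else in this article uses [13].

## 4. Convergence in mean

In Theorem 3.1 the undecidable behaviour is confined to a set of domain sizes of density 0. The next theorem shows that it always disappears after averaging.

**Theorem 4.1.** *Let $\mathbb M$ be a quantifier-free MLN over $\{R\}$, where $R$ is unary.*

*(a) The average over $n\le N$ of the distributions of $|R(\mathcal A)|/n$ converges weakly, as $N\to\infty$, to a probability measure $\pi$ with finite support.*

*(b) For every first-order formula $\chi(\bar x)$ and every tuple $\bar a$ of positive integers, $\lim_{N\to\infty}\overline{\mathbb P}_N^{\mathbb M}(\chi(\bar a))$ exists.*

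*(c) There is an algorithm which, given $\mathbb M$ with rational weights, lists finitely many algebraic numbers that include the support of $\pi$ and computes their masses to any requested accuracy. Given also $\chi(\bar a)$, it computes the limit in (b) to any requested accuracy.*

In particular, if the weights are rational and $\lim_n\mathbb P_n^{\mathbb M}(\chi(\bar a))$ exists, then the algorithm computes it.

The proof is in Appendix C. Apart from two cases in which ordinary limits exist, the number of coloured elements lies within a bounded distance of one of finitely many algebraic functions of $n$. The fractional parts of these functions determine which value is most likely, and their joint distribution can be found by equidistribution.

**Remark 4.2.** (Length of the exceptional intervals) Parts (b) and (c) of Theorem 3.1 cannot both hold with $N^{1-\varepsilon}$ replaced by $\varepsilon N$. Let $\ell=\lim_N\overline{\mathbb P}_N^{\mathbb M}(\forall xR(x))$. The averages over $[N,N+\varepsilon N]$ also tend to $\ell$. We would therefore have $\ell=0$ in case (b) and $\ell=1$ in case (c), and Theorem 4.1(c) would decide Hilbert's tenth problem.

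## 5. Convergence in mean over richer languages

We now show that Theorem 4.1 does not extend to two unary symbols. The second symbol can select a subset whose size grows very slowly with $n$. If an MLN over $\{R\}$ acts on that subset, then each of its exceptional domain sizes persists long enough to control the average. The mechanism that makes the subset small also produces the logarithmic colour classes in [17, Theorem 3.4].

**Theorem 5.1.** *Let $\mathbb M$ be a quantifier-free MLN over $\{R\}$ and let $p_j=\mathbb P_j^{\mathbb M}(\forall xR(x))$. There is a quantifier-free MLN $\mathbb M^*$ over two unary symbols $R,S$ such that*

*(a) if $p_j\to0$, then $\mathbb P_n^{\mathbb M^*}(R(1))\to0$, and*

*(b) for some sequence $N_j\to\infty$, $\ \overline{\mathbb P}_{N_j}^{\mathbb M^*}(R(1))=p_j/(1+p_j)+o(1)$.*

*The soft constraints of $\mathbb M^*$ are computable from those of $\mathbb M$. Its weights are those of $\mathbb M$ and two weights equal to 1.*

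The proof is in Appendix D.

**Corollary 5.2.** *For quantifier-free MLNs with integer weights over two unary symbols, $\overline{\mathbb P}_N(R(1))$ need not converge, and it is undecidable whether it does.*

**Proof.** Apply Theorem 5.1 to the MLNs $\mathbb M_a$ of Corollary 3.2, with $E$ undecidable. If $a\notin E$, then $p_j\to0$ and the averages tend to 0. If $a\in E$, then $p_j$ accumulates at 0 and 1, so the averages accumulate at 0 and $1/2$. $\square$

For comparison, a few more symbols allow a direct encoding of the unknowns. Then even the value of an existing limit cannot be computed.

**Proposition 5.3.** *Let $E$ be r.e. and let $\sigma$ consist of four unary symbols, one of which is $R$. From $a\in\mathbb N$ one can compute a quantifier-free MLN over $\sigma$ with integer weights for which the probability of $R(1)$ tends to 1 if $a\in E$ and to 0 otherwise.*

**Proof.** Take $Q$ with nine unknowns in $\mathbb N$ as in Theorem A.2. Number the 16 types so that the last one contains $R$. Put $m=|R(\mathcal A)|$ and
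$$H=m\big(1-2Q(a,m_1,\dots,m_9)^2\big),$$
and consider $\{(\varphi_H,1)\}$. If $a\notin E$, then $H\le-m$, with equality when $m=0$. By Lemma 2.2, $m=0$ with probability tending to 1.

Suppose that there is a solution, with sum $C$. Realize it by the first nine types and give all other elements the last type. This world has $H\ge n-C$. Since always $H\le m$, Lemma 2.2 gives $m\ge n-C$ with probability tending to 1. $\square$

Three symbols suffice for uncomputability if one uses the recent representation with five integer unknowns due to Sun and Xie (see [16, Lemma 2.1]) and substitutes $m_i-m_6$ for the $i$th unknown.

## 6. Conclusion

For quantifier-free MLNs over one unary symbol, Koponen's list of possible proportions can be strengthened to a first-order convergence law in mean, with computable limits when the weights are rational. It cannot be strengthened to an algorithm which recognizes ordinary convergence or finds the shortest valid list. With a second unary symbol, the law in mean fails too.

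The soft constraints in Corollary 3.2 have a fixed but very large number of variables, and it would be interesting to know how many are necessary. I have not determined whether existing limits are computable for two unary symbols, and I have not treated soft constraints with quantifiers.

## Appendix A. Auxiliary results

The first result follows from the Ehrenfeucht–Fraïssé game; see [5].

**Lemma A.1.** *From a first-order formula $\chi(\bar x)$ over $\{R\}$ one can compute $q$ such that the truth of $\chi(\bar a)$ in $\mathcal A\in\mathbf W_n$ depends only on the equalities and colours in $\bar a$, on $\min(m,q)$ and on $\min(n-m,q)$, where $m=|R(\mathcal A)|$.*

**Theorem A.2.** (Davis, Putnam, Robinson, Matiyasevich; see [11] and [8]) *Every r.e. set $E\subseteq\mathbb N$ has the form $\{a:\exists\bar x\in\mathbb Z^k\ Q(a,\bar x)=0\}$ for a polynomial $Q$ with integer coefficients. It also has such a representation with $\bar x$ ranging over $\mathbb N^9$.*

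**Theorem A.3.** (Newton, Puiseux; see [4]) *For all large $n$, a nonzero $G\in\mathbb R[n,m]$ factors as $c(n)\prod_{i=1}^d(m-\rho_i(n))$, where $c\in\mathbb R[n]$ and each $\rho_i$ is a convergent complex series in descending powers of $n^{1/l}$, for some integer $l\ge1$. If $G$ has rational coefficients, then the series have algebraic coefficients, and their terms down to any given exponent are computable.*

Let $\mathbf F$ be the space of finite real linear combinations of the functions $n^\beta$ with rational $\beta>0$. Let $\mathbf F_0\subseteq\mathbf F$ consist of the polynomials with rational coefficients and no constant term.

**Lemma A.4.** *Suppose that no nontrivial integer combination of $f_1,\dots,f_e\in\mathbf F$ lies in $\mathbf F_0$. Then $(\{f_1(n)\},\dots,\{f_e(n)\})$ is equidistributed in $[0,1]^e$ along every infinite arithmetic progression.*

**Proof.** By Weyl's criterion it suffices to treat one $f\in\mathbf F\setminus\mathbf F_0$. Boshernitzan [3] proved that if $g$ belongs to a Hardy field and has at most polynomial growth, then $g(1),g(2),\dots$ is equidistributed modulo 1 exactly when $|g(x)-p(x)|/\ln x\to\infty$ for all $p\in\mathbb Q[x]$.

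Take $g(x)=f(Kx+n_0)$. Then $g(x)-p(x)=(f-\tilde p)(Kx+n_0)$ for some $\tilde p\in\mathbb Q[x]$. The function $f-\tilde p$ has a nonzero term with positive exponent, so the condition holds. $\square$

**Theorem A.5.** (Baker [2, Theorem 3.1]) *From real algebraic numbers $\beta_0,\dots,\beta_l$ and positive algebraic numbers $a_1,\dots,a_l$ one can compute $\eta>0$ such that $\beta_0+\sum_i\beta_i\ln a_i$ is either 0 or larger than $\eta$ in absolute value. Hence it is decidable whether this number is 0.*

## Appendix B. Proof of Proposition 3.3

Everything that we construct is computed from $Q$ and $\varepsilon$ alone. In the estimates we also fix $a$ and $w$ with $|w-a|\le1/4$, and implied constants may depend on them. A *solution* is a tuple $\bar x\in\mathbb Z^{k+1}$ with $x_0=a$ and $Q(\bar x)=0$.

### B.1. Tests on two integers

This step adapts the digit coding of [12]. Put
$$d=\max(2,\deg Q),\quad b=d+1,\quad b_{-1}=-1,\quad b_i=b^{i+1}\ \ (0\le i\le k),\quad B=b_k+1.$$
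For $\kappa\in\mathbb N^{k+1}$ with $|\kappa|=\sum_i\kappa_i\le d$, let $\langle\kappa\rangle=\sum_i\kappa_ib_i$ and $C_\kappa=|\kappa|!/\prod_i\kappa_i!$. Each $C_\kappa$ divides $d!$. Since $\kappa_i<b$, the numbers $\langle\kappa\rangle$ are distinct multiples of $b$.

For an integer polynomial $P=\sum_\kappa p_\kappa\bar x^\kappa$ of degree at most $d$, define
$$P^*(s,y)=\sum_\kappa p_\kappa\frac{d!}{C_\kappa}\,y^{|\kappa|}s^{-\langle\kappa\rangle-b}.$$
Suppose that $s\to\infty$ through integers and that
$$y=\sum_{i=0}^kx_is^{b_i}\quad\text{with integers }x_i=O(s).\tag{B.1}$$
Then $y^{|\kappa|}=\sum_{|\kappa'|=|\kappa|}C_{\kappa'}\bar x^{\kappa'}s^{\langle\kappa'\rangle}$. After division by $s^{\langle\kappa\rangle+b}$, the terms with $\langle\kappa'\rangle>\langle\kappa\rangle$ are integers. Those with $\langle\kappa'\rangle<\langle\kappa\rangle$ are $O(s^{d-2b})=O(s^{-b-1})$. Hence
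$$P^*(s,y)\equiv d!\,P(\bar x)s^{-b}+O(s^{-b-1})\pmod 1.\tag{B.2}$$

Let $Q_2=x_0^2+\dots+x_k^2$. Enumerate the following *tests* as $(f_0,e_0),\dots,(f_{r-2},e_{r-2})$, starting with (T1):

- (T1) $(ys^{-2b},\ b)$;
- (T2) $(ys^{-b_i},\ b_i-b_{i-1}-1)$ for $i=0,\dots,k$;
- (T3) $(Q^*,\ b)$;
- (T4) $(Q_2^*-d!\,s^{1-b},\ b-1)$.

The *score* of test $i$ at $(s,y)$ is $s^{e_i}\|f_i(s,y)\|$, except that the score of test 0 is $s^{e_0}\|f_0(s,y)-ws^{-e_0}\|$. Let $\Delta(s,y)$ be the largest score.

Under (B.1) we have $ys^{-2b}\equiv x_0s^{-b}\pmod1$, and $x_0-w$, $Q(\bar x)$ and $Q_2(\bar x)-s$ are all $o(s^b)$. So by (B.2), for large $s$ the scores of (T1), (T3) and (T4) are
$$|x_0-w|,\qquad d!\,|Q(\bar x)|+o(1),\qquad d!\,\frac{|Q_2(\bar x)-s|}{s}+o(1).\tag{B.3}$$

**Lemma B.1.** *(a) If some sequence of integer pairs $(s,y)$ has $s\to\infty$, $y=O(s^B)$ and $\limsup\Delta(s,y)<3/4$, then there are infinitely many solutions.*

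*(b) If there are infinitely many solutions, then for every integer $K\ge1$ some sequence of integer pairs has $K\mid s$, $s\to\infty$, $y=o(s^B)$ and $\limsup\Delta(s,y)\le1/4$.*

**Proof.** (a) Put $y_k=y$. For $i=k,\dots,0$, let $x_i$ be an integer nearest to $y_is^{-b_i}$, and put $y_{i-1}=y_i-x_is^{b_i}$. Since $y_i\equiv y\pmod{s^{b_i}}$, the tests (T2) give, for large $s$,
$$|y_{i-1}|=s^{b_i}\|ys^{-b_i}\|<s^{b_{i-1}+1}.$$
Thus $y_{-1}=0$ and $|x_i|\le s$ for $i<k$. Also $x_k=O(s)$, so (B.1) holds.

By (B.3), for large $s$ we have $|x_0-w|<3/4$, $Q(\bar x)=0$ and $Q_2(\bar x)>s/2$. The first inequality forces $x_0=a$. We have found solutions with $Q_2(\bar x)\to\infty$.

(b) Take solutions with $Q_2(\bar x)\to\infty$. Let $s$ be the least multiple of $K$ with $s\ge Q_2(\bar x)$, and define $y$ by (B.1). Then $|x_i|\le\sqrt s$, so $y=o(s^B)$ and the scores of (T2) are $O(s^{-1/2})$. By (B.3), the score of (T1) is at most $1/4$, and those of (T3) and (T4) tend to 0. $\square$

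### B.2. Tests on one real number

We now replace the pair $(s,y)$ by the single number $(s^D+y)^{1/D}$, as in Example 3.4.

**Lemma B.2.** *One can compute positive integers $K,e_{r-1},e_r$ and $g_0,\dots,g_r\in\mathbb Q[t,t^{-1}]$ with the following properties. The $g_i$ have distinct positive degrees and positive leading coefficients, and $g_r=t/K$. Put*
$$\gamma_0=g_0-wt^{-e_0},\qquad\gamma_i=g_i\ \ (i\ge1),\qquad\delta(t)=\max_{0\le i\le r}t^{e_i}\|\gamma_i(t)\|.$$
*As $t\to\infty$ through the reals, $\liminf\delta(t)\ge3/4$ if there are finitely many solutions, and $\liminf\delta(t)\le1/4$ otherwise.*

**Proof.** Each $f_i$ is an integer combination of monomials $y^qs^{-l}$ with $0\le q\le d$ and $l\ge1$. Let $e=\max_{i\le r-2}e_i$. Choose an integer $D$ larger than $(d+1)B+e$ and than every $l$ that occurs.

For each such monomial put $\beta=q-l/D$. This is not an integer, so $\binom\beta q\ne0$. Let $K$ be a common denominator of all the numbers $\binom\beta p/\binom\beta q$ with $0\le p<q$.

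Suppose that $s,y$ are integers with
$$K\mid s,\qquad s\to\infty,\qquad y=O(s^B),\qquad\text{and let }\tau=(s^D+y)^{1/D}.\tag{B.4}$$
The binomial series gives $\tau=s+O(|y|s^{1-D})$ and
$$\tau^{qD-l}=\sum_{p=0}^q\binom\beta p y^ps^{(q-p)D-l}+O\big(|y|^{q+1}s^{-D-l}\big).$$
Divide by $\binom\beta q$. Each term with $p<q$ becomes an integer, because it contains a positive power of $s$ and $K\mid s$. The error is $o(s^{-e})$ by the choice of $D$. Therefore
$$\binom\beta q^{-1}\tau^{qD-l}\equiv y^qs^{-l}+o(s^{-e})\pmod1.\tag{B.5}$$

For $i\le r-2$, obtain $g_i$ from $f_i$ by replacing each $y^qs^{-l}$ with $\binom\beta q^{-1}t^{qD-l}$, and then adding $t^{(d+1+i)D}$. The added term is the leading term, and it is an integer at $t=\tau$. Also put
$$g_{r-1}=t^D,\quad e_{r-1}=e+(d+r)D,\qquad g_r=t/K,\quad e_r=D-B-1.$$
The degrees and leading coefficients are as required. Under (B.4), equation (B.5) and $\tau/s\to1$ give
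$$\tau^{e_i}\|\gamma_i(\tau)\|=(1+o(1))\cdot\big(\text{score of test $i$ at }(s,y)\big)+o(1)\qquad(i\le r-2).\tag{B.6}$$

Suppose that there are infinitely many solutions, and take the pairs from Lemma B.1(b). Then $\|\tau^D\|=0$ and $\tau^{e_r}\|\tau/K\|=O(|y|s^{-B})=o(1)$. With (B.6) this gives $\limsup\delta(\tau)\le1/4$.

Conversely, suppose that $\limsup\delta(t)<3/4$ along some sequence $t\to\infty$. Let $\tau>0$ be such that $\tau^D$ is an integer nearest to $t^D$. Let $s$ be a multiple of $K$ nearest to $t$, and put $y=\tau^D-s^D$. The terms $i=r-1$ and $i=r$ of $\delta$ give
$$|t-\tau|\le|t^D-\tau^D|\le t^{-e_{r-1}},\qquad|t-s|\le Kt^{B+1-D}.$$
Hence $y=O(s^B)$, and (B.4) holds. For $i\le r-2$ we have $\deg g_i<(d+r)D$, so $\gamma_i(\tau)-\gamma_i(t)=o(t^{-e})$. By (B.6), $\limsup\Delta(s,y)<3/4$. Lemma B.1(a) now gives infinitely many solutions. $\square$

### B.3. Combining the tests in one polynomial

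Choose an odd prime $L$ such that
$$L\varepsilon>\deg g_i+e_i\quad\text{for all }i.\tag{B.7}$$
Put $t=n^{1/L}$, and define
$$q_i(t,m)=(m-g_i(t))(m-g_i(t)-1)+\tfrac12t^{-e_i},\qquad p(t,m)=t^{-e_0}\big(2m-2g_0(t)-1\big).$$
With $\zeta$ ranging over the $L$th roots of unity, let
$$U_0=\prod_{i=0}^r\prod_\zeta q_i(\zeta t,m),\qquad V_0=U_0\sum_\zeta\frac{p(\zeta t,m)}{q_0(\zeta t,m)}.$$
Both are polynomials in $m,t,t^{-1}$. They are invariant under $t\mapsto\zeta t$ and under the automorphisms of the $L$th cyclotomic field. So they belong to $\mathbb Q[m,n,n^{-1}]$. Choose positive integers $C,A$ such that $U=Cn^AU_0$ and $V=Cn^AV_0$ belong to $\mathbb Z[n,m]$.

We now determine the sign of $U_0+wV_0$. All estimates are for $n\to\infty$ and are uniform in real $m$.

Let $\zeta\ne1$. Since $L$ is an odd prime larger than $\deg g_i$, the number $\zeta^{\deg g_i}$ is not real. Hence
$$|m-g_i(\zeta t)|\ge|\operatorname{Im}g_i(\zeta t)|\to\infty.$$
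Conjugate roots of unity give conjugate values. It follows that
$$\Pi=\prod_i\prod_{\zeta\ne1}q_i(\zeta t,m)\quad\text{and}\quad\eta=\sum_{\zeta\ne1}\frac{p(\zeta t,m)}{q_0(\zeta t,m)}$$
are real, that $\Pi\ge1$ for large $n$, and that $\eta=o(1)$. With $w'=w/(1+w\eta)=w+o(1)$ we obtain
$$U_0+wV_0=\Pi\,(1+w\eta)\prod_{i=0}^rT_i,\tag{B.8}$$
where $T_0=q_0(t,m)+w'p(t,m)$ and $T_i=q_i(t,m)$ for $i\ge1$.

Write $h_i=t^{-e_i}$. If $z_0=m-g_0(t)+w'h_0$, then $T_0=z_0(z_0-1)+h_0/2-(w'h_0)^2$. So for every $i$,
$$T_i=z_i(z_i-1)+\big(\tfrac12+o(1)\big)h_i,\qquad\text{where }z_i=m-\gamma_i(t)+o(h_i).$$
For large $n$ and integer $m$ this has three consequences.

1. If $|m-\gamma_i(t)|\ge3$, then $T_i\ge1$.
2. If $\|\gamma_i(t)\|\le h_i/3$, then $T_i\ge h_i/7$. Indeed, $z(z-1)\ge-\|z\|$ for every real $z$.
3. If $\|\gamma_i(t)\|\ge2h_i/3$ and $m=\lceil\gamma_i(t)\rceil$, then $T_i\le-h_i/7$. Indeed, $z_i$ and $1-z_i$ are both at least $(2/3-o(1))h_i$. Since they sum to 1 and $h_i\to0$, their product is also at least $(2/3-o(1))h_i$.

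The $g_i$ have positive leading coefficients and distinct positive degrees below $L/2$. So for large $n$ the numbers $\gamma_i(t)$ lie in $[\ln n+3,\sqrt n-3]$ and are more than 6 apart. By (1), for each $m$ all but at most one of the $T_i$ are at least 1, and all of them are if $m\notin[\ln n,\sqrt n]$.

Moreover $\Pi(1+w\eta)\ge1/2$, $h_i\ge n^{-1/2}$ and $Cn^A\ge n$. Thus (B.8) gives part (i) of the proposition. Together with (2) and (3) it also shows that, for large $n$,
$$n\text{ is clear if }\delta(n^{1/L})\le\tfrac13,\qquad n\text{ is blocked if }\delta(n^{1/L})\ge\tfrac23.\tag{B.9}$$

A large $n$ which is not blocked satisfies $\|n^{1/L}/K\|<n^{-1/L}$. Such $n$ have density 0 by Lemma A.4, which proves (ii). Part (iii) follows from (B.9) and Lemma B.2.

For (iv), take $\tau\to\infty$ with $\limsup\delta(\tau)\le1/4$, and put $N=\lceil\tau^L\rceil$. If $N\le n\le N+N^{1-\varepsilon}$, then $t-\tau=O(\tau^{1-L\varepsilon})$. By (B.7),
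$$\tau^{e_i}|\gamma_i(t)-\gamma_i(\tau)|=O\big(\tau^{e_i+\deg g_i-L\varepsilon}\big)=o(1).$$
So $\delta(t)\le1/3$ for all these $n$ once $\tau$ is large, and they are clear by (B.9). This completes the proof of Proposition 3.3.

## Appendix C. Proof of Theorem 4.1

Write $\mathbb P_n=\mathbb P_n^{\mathbb M}$ and $m=|R(\mathcal A)|$. Given $m$, a fixed tuple of $k$ distinct elements has a prescribed colouring with $s$ coloured entries with probability $(m/n)^s(1-m/n)^{k-s}+O(1/n)$. So by Lemma A.1,
$$\mathbb P_n(\chi(\bar a))=\mathbb E_n\big[P(m/n)\big]+\sum_{j<q}\big(c_j\mathbb P_n(m=j)+c_j'\mathbb P_n(m=n-j)\big)+O(1/n),$$
where the integer polynomial $P$ and the integers $q,c_j,c_j'$ are computable from $\chi(\bar a)$. It therefore suffices to treat the distribution of $m/n$ and the probabilities of $m=j$ and $m=n-j$ for fixed $j$.

By Lemma 2.1(a) there is $H\in\mathbb R[n,m]$ such that the worlds with $m$ coloured elements have total weight $\lambda_n(m)=\binom nm2^{H(n,m)}$. Put $G(n,m)=H(n,m+1)-H(n,m)$. For $0\le m<n$,
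$$\frac{\lambda_n(m+1)}{\lambda_n(m)}=2^{G(n,m)}\,\frac{n-m}{m+1},\qquad\frac1n\le\frac{n-m}{m+1}\le n.\tag{C.1}$$
For $\gamma>0$, call $m$ *$\gamma$-steep* if $0<m<n$ and $|G(n,x)|\ge n^\gamma$ for all real $x\in[m-1,m]$.

**Lemma C.1.** *The probability that $m$ is $\gamma$-steep tends to 0.*

**Proof.** If $m$ is $\gamma$-steep, then $G(n,m-1)$ and $G(n,m)$ have the same sign. By (C.1), one of $\lambda_n(m\pm1)$ is at least $2^{n^\gamma}\lambda_n(m)/n$. So the total probability of such $m$ is at most $n^22^{-n^\gamma}$. $\square$

We distinguish three cases. When $G$ is not constant, we write $G=c(n)\prod_{i=1}^d(m-\rho_i(n))$ as in Theorem A.3.

### Case 1

Suppose that $G$ is constant. Then the elements are coloured independently with probability $2^G/(1+2^G)$. The proportion converges in probability to this number, and the probabilities of $m=j$ and $m=n-j$ tend to 0.

### Case 2

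Suppose that $c$ is constant, $d\ge1$, and all differences $\rho_i-\rho_j$ are bounded. The mean of the roots is a real polynomial $\rho(n)$, and every root is $\rho(n)+O(1)$.

If $\deg\rho\ge2$, then for large $n$ we have $|G(n,x)|\ge n$ on $[0,n]$, with a fixed sign. By (C.1), either $\mathbb P_n(m=0)\to1$ or $\mathbb P_n(m=n)\to1$.

Otherwise all roots are $\alpha n+O(1)$ for some real $\alpha$. Then $G(n,m)=c(m-\alpha n)^d+O(n^{d-1})$ on $[0,n]$. Summation gives
$$H(n,m)=H(n,0)+n^{d+1}\big(g(m/n)-g(0)\big)+O(n^d),\qquad g(x)=\frac{c(x-\alpha)^{d+1}}{d+1}.$$
Since $1\le\binom nm\le2^n$ and $d+1\ge2$, the proportion concentrates near the maximizers of $g$ on $[0,1]$. By Lemma C.1 with $\gamma=1/3$, we also have, with probability tending to 1,
$$m\in\{0,n\}\quad\text{or}\quad|m-\alpha n|\le\sqrt n.\tag{C.2}$$

The maximizer of $g$ is unique unless $\alpha=1/2$ and the maximizers are 0 and 1. In that case (C.2) puts almost all the mass on $m\in\{0,n\}$. The ratio of these two masses is $2^{H(n,n)-H(n,0)}$, which converges in $[0,\infty]$. So the distribution of $m/n$ always converges to some $\pi$.

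If $\alpha\ne0$, then (C.2) gives $\mathbb P_n(m=0)\to\pi(\{0\})$ and $\mathbb P_n(m=j)\to0$ for $j\ge1$. If $\alpha=0$, then $G(n,j)$ is bounded for fixed $j$, so (C.1) gives $\mathbb P_n(m=j)\to0$ for every $j\ge0$. The events $m=n-j$ are treated in the same way, according to whether $\alpha=1$.

### Case 3

Suppose that $c$ is not constant or that some $\rho_i-\rho_j$ is unbounded. An unbounded difference grows like a positive power of $n$. So there is $\gamma>0$ such that, for large $n$, $|G(n,x)|\ge n^\gamma$ whenever $|x-\rho_i(n)|\ge1$ for all $i$.

For each root take the sum of the terms of $\operatorname{Re}\rho_i$ with positive exponent. List these sums and the functions $0$ and $n$, without repetitions, as $A_1,\dots,A_J\in\mathbf F$. By Lemma C.1 there is a constant $B$ such that, with probability tending to 1, $|m-A_i(n)|\le B$ for some $i$.

*The likely values of $m$.* The classes of the $A_i$ generate a subgroup of the $\mathbb Q$-vector space $\mathbf F/\mathbf F_0$. It is finitely generated and torsion-free, hence free. Let $\bar f=(f_1,\dots,f_e)$ represent a basis, and write
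$$A_i=\bar k_i\cdot\bar f+q_i,\qquad\bar k_i\in\mathbb Z^e,\quad q_i\in\mathbf F_0.$$
Let $K$ be a common denominator of the coefficients of the $q_i$. Restrict $n$ to one residue class modulo $K$, so that $\xi_i=\{q_i(n)\}$ is constant. By Lemma A.4,
$$\theta(n)=(\{f_1(n)\},\dots,\{f_e(n)\})$$
is equidistributed along this class. If $e=0$, we regard $[0,1]^e$ as a point of measure 1.

The number $A_i(n)-\bar k_i\cdot\theta(n)-\xi_i$ is an integer at bounded distance from $A_i(n)$. So for a suitable constant $B'$, with probability tending to 1, $m$ is one of the integers
$$m_s(n)=A_i(n)-\bar k_i\cdot\theta(n)-\xi_i+j,\qquad s=(i,j),\quad j\in\mathbb Z,\ |j|\le B'.$$
For large $n$ these integers are distinct. When $A_i$ is $0$ or $n$ they are $j$ or $n+j$. Otherwise both $|m_s|$ and $|n-m_s|$ tend to infinity, with eventually constant signs. Hence each $m_s$ is eventually inside $[0,n]$ or eventually outside it. Keep only those inside, and put $\alpha_s=\lim m_s(n)/n$.

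*Their weights.* Each of $n$, $m_s$ and $n-m_s$ is either constant or of the form $x=A(n)+\ell(\theta(n))$, where $\ell$ is affine and $A\in\mathbf F$ has leading term $an^\beta$ with $a>0$. In the latter case
$$\ln x!=x\ln x-x+\tfrac12\ln(2\pi x)+o(1),\qquad\ln x=\beta\ln n+\ln a+\ln(1+u).$$
Here $u$ is a finite sum of negative powers of $n$ whose coefficients are polynomials in $\theta(n)$. Expand $\ln(1+u)$ far enough that the error is $o(1/x)$. Since $H$ is a polynomial, we get $\ln\lambda_n(m_s)=\Lambda_s(n,\theta(n))+o(1)$, where
$$\Lambda_s(n,\theta)=\sum_{\beta,l}p_{s,\beta,l}(\theta)\,n^\beta(\ln n)^l.\tag{C.3}$$
The sum is finite, $\beta\ge0$ is rational, $l\in\{0,1\}$, and each $p_{s,\beta,l}$ is a polynomial.

Consider $\Lambda_s-\Lambda_{s'}$. Either it is a polynomial in $\theta$ alone, or it has a nonzero term with $(\beta,l)\ne(0,0)$. In the second case call the coefficient of the fastest growing such term a *deciding polynomial*. Where this polynomial is nonzero, the difference tends to $+\infty$ or $-\infty$ according to its sign, locally uniformly in $\theta$.

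Let $Z\subseteq[0,1]^e$ be the union of the zero sets of the deciding polynomials. It is compact and has measure 0. The limits
$$\Phi_s(\theta)=\lim_{n\to\infty}\frac{\exp\Lambda_s(n,\theta)}{\sum_{s'}\exp\Lambda_{s'}(n,\theta)}$$
exist uniformly on compact sets disjoint from $Z$. They are continuous off $Z$ and sum to 1 there. Set $\Phi_s=0$ on $Z$, so that $\Phi_s$ is Riemann integrable.

*Averaging.* Cover $Z$ by finitely many open boxes of arbitrarily small total volume. For $\theta(n)$ outside these boxes we have $\mathbb P_n(m=m_s)=\Phi_s(\theta(n))+o(1)$. By equidistribution, the average of $\mathbb P_n(m=m_s)$ along the residue class therefore tends to
$$I_s=\int_{[0,1]^e}\Phi_s(\theta)\,d\theta.$$
So this residue class contributes mass $I_s/K$ to the limit distribution at $\alpha_s$. Each event $m=j$ or $m=n-j$ either is one of the events $m=m_s$ or has probability tending to 0 along the class. Summing over the $K$ classes proves (a) and (b).

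### Computability

Suppose that the weights are rational. By Theorem A.3 we can determine which case holds. In Cases 1 and 2 the limits were given explicitly.

In Case 3 we can compute the $A_i$, and we obtain $B$ from the constant terms of the roots. Linear algebra over $\mathbb Q$ in a number field gives $\bar f$, $\bar k_i$ and $q_i$, and hence $K$, $B'$ and the algebraic numbers $\alpha_s$.

All coefficients in (C.3) are computable reals. For $(\beta,l)\ne(0,0)$, the coefficients of $p_{s,\beta,l}$ are linear combinations, with algebraic coefficients, of 1 and logarithms of positive algebraic numbers. So Theorem A.5 lets us identify the deciding polynomials.

On a closed rational box disjoint from $Z$, the signs of these polynomials can be certified by interval arithmetic. On such a box $\Phi_s$ is either 0 or the reciprocal of an explicit sum of exponentials of polynomials, so it can be integrated to any accuracy. Exhausting the complement of $Z$ by such boxes gives lower bounds converging to each $I_s$. Since $\sum_sI_s=1$, all errors are below $\eta$ as soon as the lower bounds sum to more than $1-\eta$. This proves (c) and completes the proof of Theorem 4.1.

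## Appendix D. Proof of Theorem 5.1

Let $\nu\ge1$ bound the arities of the soft constraints of $\mathbb M$, and put $d=\nu+3$. The MLN $\mathbb M^*$ consists of

- $\big(\varphi(\bar x)\wedge\bigwedge_iS(x_i),\ w\big)$ for every $(\varphi(\bar x),w)\in\mathbb M$;
- $\big(\neg(S(x_1)\wedge\dots\wedge S(x_d)),\ 1\big)$;
- $\big(\neg(R(x)\wedge\neg S(x)\wedge\neg R(y))\wedge z=z\wedge z'=z',\ 1\big)$.

Write $\mathbb P_n=\mathbb P_n^{\mathbb M^*}$. Let $Z_j$ be the total $\mu_j^{\mathbb M}$-weight of the $\{R\}$-structures on $[j]$, and put $Z_0=p_0=1$. Then $0\le\log_2Z_j=O(j^\nu)$.

Fix an interpretation of $S$ of size $j<n$, and ignore factors that depend only on $n$. The second item contributes the factor $2^{-j^d}$. Apart from this factor, the colourings have the following weights.

- Those with no coloured element outside $S$ have total weight $Z_j$.
- The one in which every element is coloured has weight $p_jZ_j$.
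- Every other colouring violates the last soft constraint at least $n^2$ times, so these have total weight at most $2^{n-n^2}Z_j$.

By symmetry between the elements it follows that
$$\mathbb P_n\big(R(1)\ \big|\ |S|=j\big)=\frac{p_j}{1+p_j}+O(j/n)+O(2^{n-n^2}).\tag{D.1}$$
It also follows that the total weight $\omega_j$ of the worlds with $|S|=j$ is between 1 and 3 times $\binom nj2^{-j^d}Z_j$. This holds for $j=n$ too. Thus, uniformly in $n$,
$$\log_2\frac{\omega_{j+1}}{\omega_j}=\log_2\frac{n-j}{j+1}-\big((j+1)^d-j^d\big)+O\big((j+1)^\nu\big).\tag{D.2}$$

Let $J$ be large and put $N_J=2^{dJ^{d-1}}$. Suppose that $n\le N_J$ and $j\ge J$. Since $(j+1)^d-j^d\ge dj^{d-1}+j^{\nu+1}$, the expression (D.2) is at most $-j^{\nu+1}+O(j^\nu)\le-J$. Summing a geometric series gives
$$\mathbb P_n(|S|>J)\le2^{1-J}\qquad\text{if }n\le N_J.\tag{D.3}$$

Suppose instead that $n\ge2^{-J}N_J$ and $j<J$. Then $(n-j)/(j+1)\ge n/(2J)$ and
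$$(j+1)^d-j^d\le J^d-(J-1)^d\le dJ^{d-1}-J^{\nu+1}.$$
So (D.2) is at least $J^{\nu+1}-O(J^\nu)\ge J$, and
$$\mathbb P_n(|S|<J)\le2^{1-J}\qquad\text{if }n\ge2^{-J}N_J.\tag{D.4}$$

For (a), define $J$ by $N_J\le n<N_{J+1}$. Then $J\to\infty$ and $J/n\to0$. By (D.3) and (D.4), $|S|\in\{J,J+1\}$ with probability tending to 1. If $p_j\to0$, then (D.1) gives $\mathbb P_n(R(1))\to0$.

For (b), the same estimates give $\mathbb P_n(R(1))=p_J/(1+p_J)+o(1)$ as $J\to\infty$, uniformly for $2^{-J}N_J\le n\le N_J$. These $n$ make up all but a fraction $2^{-J}$ of $[N_J]$. This completes the proof of Theorem 5.1.
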